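# The Limits of Confounding-Robust Independent Component Analysis from a Single Recording

Claude

*Autonomous unpublished manuscript*

## Abstract

Pfister, Weichwald, Bühlmann and Schölkopf (2019) showed that population covariances identify the mixing matrix in independent component analysis (ICA) when the source variances change sufficiently and the confounding is stationary. We determine how much of this survives when one sample path is observed. Our sources are independent over time, have finite fourth moments, and switch between finitely many regimes on a known deterministic schedule.

For strictly stationary noise we give an exact criterion: split each group according to the periodic part of its schedule, and require the variance condition of Pfister et al. within the resulting pieces. If the criterion holds, one estimator is consistent under every strictly stationary noise, with no moment, mixing or ergodicity assumption. If it fails, no such estimator exists, already for Gaussian sources.

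The criterion fails for the cyclic block design. For that design, with blocks of length $L$, noise of bounded variance, well-conditioned mixing and separated variance profiles, the minimax error has exact order $(\log L)^{-3/2}$, however many cycles are recorded.

## 1 Introduction

ICA decomposes a multivariate signal into independent sources. In applications such as EEG, the sources are overlaid by noise that is dependent across channels and over time. Pfister et al. (2019) therefore study the model

$$X_t=AS_t+H_t, \tag{1}$$

where the confounding $H$ is stationary within known groups of samples. Stationary noise cancels from differences of covariance matrices. Their method, coroICA, jointly diagonalizes such differences, and their theorem says that the population differences determine $A$.

The cancellation holds only in expectation. Along one recording, the local covariance of stationary noise can fluctuate, and it may do so in step with the sources. We ask when this makes estimation impossible, and how large the resulting error is.

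### 1.1 Relation to Existing Work

#### 1.1.1 Noisy and Non-Stationary ICA Models

Covariance differences are also used to remove hidden confounding by Rigobon (2003) and Rothenhäusler et al. (2015). Pfister et al. (2019) allow arbitrary time dependence in the noise, but give no guarantee for an estimator.

Estimation is better understood without noise. Bachoc et al. (2022) prove root-$n$ asymptotic normality for finitely dependent Gaussian sources. Bi et al. (2026) obtain minimax rates for independent Gaussian samples from several environments. We know of no earlier consistency criterion or minimax rate for (1) under unrestricted stationary confounding.

#### 1.1.2 Fourier Coefficients with Few Values

Helson (1955) proved that a Fourier–Stieltjes sequence taking finitely many values on $\mathbb N$ is eventually periodic. This phenomenon lies behind our criterion. Our noise need not have moments, so we work with characteristic functions, where it acts multiplicatively. We then need a version of Helson's theorem for sequences with an isolated value, a topic studied by Glicksberg (1972). We prove that version with the minimal-norm argument of Amemiya and Itô (1964).

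#### 1.1.3 Multiscale Methods

Our block-design lower bound adapts the multiscale random walk of Dekel et al. (2014), whose information bound already contains the exponent $3/2$. Gan (2026) refines that construction for bandits.

In the upper bound, telescoping over scales is in the spirit of Drucker (2013) and Qiao and Valiant (2019). The spectral estimate is of a type standard for ergodic square functions (Jones et al., 1998). Minima of smoothed power are used to track noise in speech processing (Martin, 2001).

### 1.2 Our Contribution

For time-independent sources on a known schedule, we prove two results.

- Theorem 1 characterizes the schedules and variances for which $A$ can be estimated under all strictly stationary noise. Periodicity is the only obstacle beyond population identifiability. The positive part is an existence result and gives no rate.
- Theorem 2 shows that the minimax error of the cyclic block design has order $(\log L)^{-3/2}$ under fixed moment and separation bounds. An explicit estimator based on minima of local power attains it.

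## 2 Methodology

Let $d\ge2$ and let $A\in\mathbb R^{d\times d}$ be invertible. We observe $X_1,\dots,X_n$ from (1). We work with one group and return to several groups in Remark 1.

**Assumption 1 (scheduled sources).** There is a known sequence $z:\mathbb N\to\{1,\dots,K\}$ that takes each value infinitely often. The vectors $S_t$ are independent, and the law of $S_t$ depends only on the regime $z_t$. In regime $k$, the components are independent and centered, with finite fourth moments and covariance matrix $D_k=\operatorname{diag}(v_k^1,\dots,v_k^d)$.

**Assumption 2 (strictly stationary confounding).** The process $(H_t)_{t\in\mathbb Z}$ is strictly stationary and independent of $S$.

The laws of sources and noise are unknown. Like Pfister et al., we assess an unmixing matrix by the minimum distance index (Ilmonen et al., 2010),

$$\operatorname{MD}(V,A)=\frac1{\sqrt{d-1}}\inf_{\Pi}\|\Pi VA-I\|_F\le\sqrt2,$$

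where $\Pi$ ranges over invertible scaled permutation matrices. Estimators may be randomized. We call $\hat V_n$ *consistent* if $\operatorname{MD}(\hat V_n,A)\to0$ in probability. Unmarked matrix norms are operator norms.

### 2.1 Motivating Examples

The first two examples explain the assumptions. Put $A_\theta=I+\theta e_2e_1^\top$ with $\theta>0$. By Lemma 1 in Supplement A, no unmixing matrix is arbitrarily accurate for both $I$ and $A_\theta$.

**Example 1 (weak stationarity is not enough).** Take any schedule and Gaussian sources. Let $E_t=A_\theta D_{z_t}A_\theta^\top-D_{z_t}$, with $\theta$ so small that $\|E_t\|\le1$. Draw one fair sign $\epsilon$, and then independent $H_t\sim\mathcal N(0,I+\epsilon E_t/2)$. This is white noise with covariance $I$, so it is weakly stationary, as Pfister et al. require.

The data have the same law given $(A,\epsilon)=(I,1)$ as given $(A_\theta,-1)$. Hence no estimator is consistent for both mixing matrices. This does not contradict population identifiability, which averages over $\epsilon$.

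**Example 2 (some knowledge of the schedule is needed).** Let $S,S'$ be independent source processes whose regimes are drawn i.i.d., and let $X=S+A_\theta S'$. Given the schedule of $S$, this is model (1) with mixing matrix $I$ and i.i.d. noise. Given the schedule of $S'$, the mixing matrix is $A_\theta$. An estimator that ignores the schedule therefore cannot be consistent for almost every schedule in both models.

**Example 3 (averaging within regimes fails).** Let $d=2$ and $A=I$, with three regimes of variances $(1,1),(2,1),(2,2)$. Let $z_t=1+\lfloor3\{\alpha t\}\rfloor$, where $\alpha$ is irrational and braces denote the fractional part. Put $E=e_1e_2^\top+e_2e_1^\top$. Draw $U$ uniformly from $[0,1]$, and then independently

$$H_t\sim\mathcal N\big(0,\ I+\epsilon\cos(2\pi(\alpha t+U))E\big),$$

where $\epsilon>0$ is small. This noise is strictly stationary.

By equidistribution, the differences of consecutive empirical regime covariances converge to $e_je_j^\top+\epsilon c_j(U)E$, $j=1,2$. Here $|c_j|\le2$ and $c_j(U)\ne0$ almost surely. The limiting pair has a positive definite sum and simple generalized eigenvalues. The exact empirical joint diagonalizer thus converges, up to scaling and permutation, to that of the limit, which is not a scaled permutation. So coroICA, with the regimes as its partition, is inconsistent. Theorem 1 shows that another estimator succeeds.

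### 2.2 Identifiability from One Sample Path

Write $k\sim l$ if $f(k)=f(l)$ for every $f:\{1,\dots,K\}\to\mathbb R$ such that $t\mapsto f(z_t)$ is eventually periodic. We call the equivalence classes *effective groups*. Each is a finite intersection of level sets of such functions. Consequently, $f(z_t)$ is eventually periodic if and only if $f$ is constant on effective groups.

**Assumption 3 (variance changes within effective groups).** For all $p\ne q$, the vectors $(v_k^p-v_l^p)_{k\sim l}$ and $(v_k^q-v_l^q)_{k\sim l}$ are linearly independent.

This is the variance condition of Pfister et al. (their Assumption 2), with effective groups in place of groups.

**Theorem 1 (criterion for consistent estimation).** *Fix $d$ and the schedule.*

*(i) There is one sequence of estimators that is consistent in every model satisfying Assumptions 1–3. For fixed $A$ and source laws, the convergence is uniform over every family of noise laws under which $H_0$ is uniformly tight.*

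*(ii) Suppose the sources are Gaussian and satisfy Assumption 1, but Assumption 3 fails. For every $A$ there are an invertible $A'$ and noises $H,H'$ satisfying Assumption 2 such that no estimator is consistent under both $(A,H)$ and $(A',H')$. Both noises can be taken ergodic and serially uncorrelated, with moments of all orders.*

*Proof.* See Supplement A. ∎

Three schedules illustrate the criterion.

- The schedule of Example 3 visits every regime infinitely often along every arithmetic progression. It has one effective group.
- Let regimes 2 and 3 occur only at the times $4^j$ and $2\cdot4^j$, respectively, and regime 1 otherwise. An eventually periodic sequence that is constant on a set of density one is eventually constant. So there is again one effective group, although two regimes have density zero.
- The *cyclic block schedule* runs through regimes $1,\dots,K$ for $L$ samples each, and repeats. Its effective groups are singletons, so Assumption 3 always fails.

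**Remark 1 (several groups).** Theorem 1 extends to finitely many groups of growing length, each with its own regimes and schedule. One forms effective groups within each group and pools all pairs $k\sim l$ in Assumption 3. The proof of (i) estimates covariance differences group by group, so the noise may be dependent across groups. For (ii), one runs the construction independently in each group, with the same $A'$.

### 2.3 Estimation under a Cyclic Block Schedule

Fix $K\ge3$ and write $\lambda_k^p=v_{k+1}^p-v_k^p$. Let $\mathcal P_L$ consist of the models with the cyclic block schedule that satisfy Assumptions 1 and 2, the bounds

$$\|A\|,\quad\|A^{-1}\|,\quad\mathbb E\|S_t\|^4,\quad\mathbb E\|H_0\|^2\ \le\ \kappa,$$

and the separation condition

$$\sum_{k=1}^{K-1}|x\lambda_k^p+y\lambda_k^q|\ge\frac{\max(|x|,|y|)}{\kappa}\qquad(p\ne q,\ x,y\in\mathbb R). \tag{2}$$

Condition (2) quantifies the variance condition of Pfister et al. We take $\kappa\ge2d$ so large that some Gaussian sources qualify. For example, the variances of source $p$ may begin with $1,2,2+p$.

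**Theorem 2 (error floor of the block design).** *There are $c,C>0$, depending only on $d,K,\kappa$, such that for all $L\ge2$ and all $KL\le n\le\infty$,*

$$\frac{c}{(\log L)^{3/2}}\le\inf_{\hat V}\sup_{\mathcal P_L}\mathbb E\operatorname{MD}(\hat V,A)\le\frac{C}{(\log L)^{3/2}}.$$

*Algorithm 1 attains the upper bound. The lower bound holds already for known Gaussian source laws and ergodic, serially uncorrelated noise.*

*Proof.* See Supplement B. ∎

The estimator uses the fact that noise power is nonnegative. Its expected minimum over a window decreases as the window grows, but the total decrease is bounded. Minima over neighboring windows must therefore be close at most scales. We compare minima across a switch, and correct for bias with the same comparison made away from the switch.

**Algorithm 1.** Put $\ell=\lceil L^{3/4}\rceil$, $M=\lfloor L/(2\ell)\rfloor$ and $\psi(x)=\operatorname{sign}(x)\sqrt{|x|}$. If $M=0$, return $I$. Otherwise, perform steps 1–3 for each $k<K$ and each $u$ of the form $e_p$ or $e_p+e_q$.

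1. For $-M<i\le2M$, let $Y_i$ be the average of $(u^\top X_t)^2$ over the cell $kL+(i-1)\ell<t\le kL+i\ell$.
2. For $1\le a\le M$, let $Y_a^-,Y_a^+,Y_a^{++}$ be the minima of $Y_i$ over $(-a,0]$, $(0,a]$ and $(a,2a]$.
3. Find the unique solution $\hat\theta$ of
$$\sum_{a=1}^M\frac{\psi(Y_a^+-Y_a^--\hat\theta)}a=\sum_{a=1}^M\frac{\psi(Y_a^{++}-Y_a^+)}a. \tag{3}$$
4. Let $\hat\Delta_k$ be the symmetric matrix whose quadratic form takes these values $\hat\theta$ at $e_p$ and $e_p+e_q$, $p<q$.
5. Minimize $\sum_k\|\hat\Delta_k-\hat A\hat\Lambda_k\hat A^\top\|$ over $\hat A$ and diagonal $\hat\Lambda_k$, subject to $\|\hat A\|,\|\hat A^{-1}\|,\|\hat\Lambda_k\|\le\kappa$. Return $\hat A^{-1}$ for a measurably chosen minimizer.

**Remark 2 (weighted averages are slower).** Step 3 estimates $\theta\in\mathbb R$ from approximately $Y_i=\theta\mathbf 1_{i\ge1}+G_i$, with $G\ge0$ stationary. In this scalar problem, a linear estimator $\sum w_iY_i$ of bounded risk must have $\sum_{i\ge1}w_i=1$. The Dirichlet kernel has $L^1$ norm $O(\log M)$, so $|\sum_j w_je^{\mathrm ij\omega}|\ge c/\log M$ for some $\omega$. The noise $G_j=1+\cos(\omega j+U)$ with uniform phase then forces an error of order at least $1/\log M$. Equation (3) gains a factor $\sqrt{\log M}$.

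## 3 Causal Perspective

In a linear structural model with coefficient matrix $B$, the mixing matrix is $(I-B)^{-1}$ and the regimes are interventions on the noise terms. The lower bound of Theorem 2 compares $I$ with $A_\theta=(I-\theta e_2e_1^\top)^{-1}$. These correspond to the empty graph and to an edge $X^1\to X^2$ of strength $\theta$.

The proof shows that, for $\theta=c(\log L)^{-3/2}$ and a suitable stationary confounder, the two error probabilities of every test for this edge sum to at least $1/2$. Repeating the intervention cycle does not help.

## 4 Conclusion

For scheduled, time-independent sources, the identifiability theorem of Pfister et al. can be strengthened to consistent estimation under all strictly stationary noise, provided groups are replaced by effective groups. For Gaussian sources, neither this replacement nor the passage from weak to strict stationarity can be omitted. A cyclic design leaves an error of order $(\log L)^{-3/2}$. We have not treated changing autocovariances, and an efficient construction of the estimator in Theorem 1(i) remains open.

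# Supplementary Material

## A Proof of Theorem 1

### A.1 Necessity

**Lemma 1.** *Let $A'=AB$ be invertible. Suppose some row of $B^{-1}$ has two entries of modulus at least $\delta>0$. Then, for every $V$,*

$$\max\{\operatorname{MD}(V,A),\operatorname{MD}(V,A')\}\ge\frac{\delta}{4\sqrt d\,\|B^{-1}\|}.$$

*Proof.* Otherwise there are scaled permutations with $\Pi VA=I+E$ and $\Pi'VA'=I+E'$, where $\|E\|,\|E'\|\le\delta/(4\|B^{-1}\|)\le1/4$. Then

$$\Pi'\Pi^{-1}-B^{-1}=(E'B^{-1}-B^{-1}E)(I+E)^{-1}$$

has norm less than $\delta$. This is impossible, since each row of $\Pi'\Pi^{-1}$ has only one nonzero entry. ∎

*Proof of Theorem 1(ii).* There are $p\ne q$ and $(x,y)\ne0$ such that $xv_k^p+yv_k^q$ is constant on effective groups. Put $N=xe_qe_p^\top+ye_pe_q^\top$. For $k\sim l$, the matrix $\Lambda=D_k-D_l$ satisfies $N\Lambda+\Lambda N^\top=0$. Differentiating in $\theta$ shows that $e^{\theta N}\Lambda e^{\theta N^\top}=\Lambda$.

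Let $A'=Ae^{\theta N}$ and $E_k=A'D_kA'^\top-AD_kA^\top$. Take $\theta>0$ so small that all $\|E_k\|<1$ and Lemma 1 applies. Since $E_k$ is constant on effective groups, $E_{z_t}$ eventually agrees with a sequence $\bar E_t$ of some period $r$.

Draw $U$ uniformly modulo $r$, and then independent $H_t\sim\mathcal N(0,I+\bar E_{t+U})$. This process consists of i.i.d. blocks with a uniform phase, so it is stationary and ergodic. Let $H'$ be i.i.d. $\mathcal N(0,I)$. Write $P,P'$ for the laws of the infinite data sequence under $(A,H)$ and $(A',H')$.

Both $P(\cdot\mid U=0)$ and $P'$ are products of nondegenerate Gaussian laws, and all but finitely many factors agree. Hence $P'\ll P$. If $\operatorname{MD}(\hat V_n,A)\to0$ in $P$-probability, the same holds in $P'$-probability. By Lemma 1, $\hat V_n$ is then inconsistent under $P'$. ∎

### A.2 A Periodicity Lemma

Write $\chi_t(\omega)=e^{\mathrm it\omega}$. An *FS sequence* has the form $g(t)=\int\chi_t\,d\mu$, $t\in\mathbb Z$, for a finite complex measure $\mu$ on the circle. FS sequences are bounded and form an algebra closed under conjugation. We use two classical facts.

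- If $\mu$ has no atoms, then $n^{-1}\sum_{t=1}^n|g(t)|^2\to0$ (Wiener's lemma).
- If $\mu$ is purely atomic, then for each $\epsilon>0$ the integers $r$ with $\sup_t|g(t+r)-g(t)|<\epsilon$ have bounded gaps (almost periodicity).

Say that a nonnegative FS sequence $g$ *marks* $Z\subseteq\mathbb N$ if $g(t)\to0$ as $t\to\infty$ outside $Z$, and for some $c>0$ we have $g(t)\ge c$ for all large $t\in Z$. All limit points of $g$ at $+\infty$ then lie in $\{0\}\cup[c,\infty)$.

**Lemma 2.** *If both $Z$ and $\mathbb N\setminus Z$ are marked, then the indicator of $Z$ is eventually periodic.*

*Proof. Step 1: a set marked by the transform of an atomless measure $\mu$ is finite.*

Let $\Omega$ be the set of weak limits in $L^2(|\mu|)$ of sequences $\chi_{t_j}$ with $t_j\to+\infty$. It is weakly compact and invariant under multiplication by each $\chi_s$. Every $\chi\in\Omega$ satisfies $|\chi|\le1$ and $\int\chi\,d\mu\in\{0\}\cup[c,\infty)$.

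Suppose the marked set is infinite. Then $\Omega_1=\{\chi\in\Omega:\int\chi\,d\mu\ge c\}$ is nonempty and weakly compact. Choose $\chi\in\Omega_1$ of least norm and put

$$h(s)=\int\chi_s\chi\,d\mu\in\{0\}\cup[c,\infty).$$

Note that $h(0)\ge c$.

Assume first that $h(s)=0$ for all large $s$. Write $\chi$ as the weak limit of $\chi_{t_j}$. For every $s\in\mathbb Z$,

$$\int\chi_s\chi^2\,d\mu=\lim_jh(s+t_j)=0.$$

So $\chi^2\mu=0$, and $\chi=0$ almost everywhere. This contradicts $h(0)\ge c$.

Otherwise $h(s_j)\ge c$ along some $s_j\uparrow\infty$. A subsequence of $\chi_{s_j}\chi$ converges weakly to an element of $\Omega_1$. By minimality, the limit has norm at least $\|\chi\|=\|\chi_{s_j}\chi\|$, so the convergence is in norm. Hence there are $i<j$ with

$$\int|\chi_{s_j}-\chi_{s_i}|\,|\chi|\,d|\mu|<c.$$

For $r=s_j-s_i$, this gives $|h(s+r)-h(s)|<c$ for all $s$. Therefore $h\ge c$ on $r\mathbb Z$, contradicting Wiener's lemma for the atomless measure $\chi\mu$.

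*Step 2: the general case.* Let $g$ mark $Z$. Split $g=g_1+g_2$ according to the atomic and atomless parts of its measure.

For each $s$ and $\epsilon>0$, the set $\{t:|g_1(t)-g_1(s)|<\epsilon\}$ has bounded gaps, while $\{t:|g_2(t)|\ge\epsilon\}$ has density zero. Thus $g_1(s)$ is a limit point of $g$ at $+\infty$ and lies in $\{0\}\cup[c,\infty)$. Choose $r\ge1$ with $\sup_s|g_1(s+r)-g_1(s)|<c$. On each residue class $s+r\mathbb Z$, one of two cases holds.

- If $g_1=0$ there, then $j\mapsto g(s+rj)$ is the transform of an atomless measure. By Step 1, $Z$ meets the class in a finite set.
- If $g_1\ge c$ there, then $|g_2(t)|\ge c/2$ for all large $t\notin Z$ in the class. So $Z$ has relative density one in the class.

Apply the same argument to $\mathbb N\setminus Z$ and pass to a common modulus. The two sets cannot both have relative density one in a class. So each class meets one of them in a finite set. ∎

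Let $Z_k=\{t:z_t=k\}$. Call distinct regimes $k,l$ *separable* if there are FS sequences $b,b'$ with

$$b\to0\text{ along }Z_k,\qquad b'\to0\text{ along }Z_l,\qquad\inf_t|b(t)+b'(t)|>0.$$

Join $k$ and $l$ by an edge if they are not separable.

**Lemma 3.** *If $k\sim l$, then $k$ and $l$ are connected in this graph.*

*Proof.* We may assume the graph is disconnected. Let $\mathcal C$ be a component. For $i\in\mathcal C$ and $j\notin\mathcal C$, separability gives an FS sequence $b_{ij}$ that tends to zero along $Z_j$ and is eventually bounded away from zero along $Z_i$. Then

$$\sum_{i\in\mathcal C}\prod_{j\notin\mathcal C}|b_{ij}|^2$$

marks $\{t:z_t\in\mathcal C\}$. By symmetry, the complement is marked too. Lemma 2 shows that $\mathbf 1_{\mathcal C}(z_t)$ is eventually periodic. Hence $\mathcal C$ is a union of effective groups. ∎

### A.3 Sufficiency

We first enlarge the model to a compact one. Add one point $\infty$ to $\mathbb R^d$, with $x+\infty=\infty$. For $R\in\mathbb N$, let $\mathcal M_R$ consist of all $m=(\nu_1,\dots,\nu_K,Q)$ such that

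- each $\nu_k$ is a centered law on $\mathbb R^d$ with $\int\|x\|^4d\nu_k\le R$, and
- $Q$ is a stationary law on $(\mathbb R^d\cup\{\infty\})^{\mathbb Z}$.

Under $m$, let $X_t=\xi_t+H_t$, where $H\sim Q$ and the $\xi_t\sim\nu_{z_t}$ are all independent. In the weak topology, $\mathcal M_R$ is compact and metrizable. The law of $X=(X_t)_{t\ge1}$ and the covariances of the $\nu_k$ are continuous in $m$.

Fix an edge $\{k,l\}$ and $u\in\mathbb R^d$, and put

$$T(m)=\tanh\big(u^\top(\operatorname{Cov}\nu_k-\operatorname{Cov}\nu_l)u\big).$$

**Lemma 4.** *If $m$ is drawn from any prior on $\mathcal M_R$, then*

$$\mathbb E\big(T-\mathbb E[T\mid X]\big)^2\le2\,\mathbb P(H_0=\infty).$$

*Proof.* Given $X$, draw a conditionally independent copy $(m',H')$ of $(m,H)$. Primes refer to this copy. The left side equals $\frac12\mathbb E(T-T')^2$, which is at most $2\mathbb P(T\ne T')$.

For $s>0$, let $f_s(x)=e^{\mathrm isu^\top x}$ and $f_s(\infty)=0$. Put $W_t=f_s(H_t)$ and $\Phi_j=\int f_s\,d\nu_j$. Given $(m,H)$, the variables $f_s(X_t)-\Phi_{z_t}W_t$ are independent, centered and bounded by 2. They are therefore orthogonal and tend weakly to zero in $L^2$. The same holds for the copy. Subtracting,

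$$\Phi_{z_t}W_t-\Phi'_{z_t}W'_t\longrightarrow0\quad\text{weakly in }L^2. \tag{4}$$

The sequences $W$ and $W'$ are each bounded and stationary. By the spectral theorem, $\mathbb E[\zeta W_t]$ and $\mathbb E[\zeta W_t']$ are FS sequences for every $\zeta\in L^2$. Joint stationarity is not needed.

Put $\delta_s=\Phi_k\Phi_l'-\Phi_k'\Phi_l$. For $\epsilon>0$, let $\zeta=1/\delta_s$ on $\{|\delta_s|\ge\epsilon\}$ and $\zeta=0$ elsewhere. Define the FS sequences

$$b(t)=\mathbb E\big[\zeta\Phi_l'(\Phi_kW_t-\Phi_k'W_t')\big],\qquad b'(t)=-\mathbb E\big[\zeta\Phi_k'(\Phi_lW_t-\Phi_l'W_t')\big].$$

By (4), they tend to zero along $Z_k$ and $Z_l$, respectively. In their sum, the terms with $W'$ cancel, so

$$|b(t)+b'(t)|=\big|\mathbb E[\mathbf 1_{|\delta_s|\ge\epsilon}W_t]\big|\ge\mathbb P(|\delta_s|\ge\epsilon)-\mathbb E|W_0-1|.$$

Since $k,l$ are not separable, the right side is not positive. Letting $\epsilon\downarrow0$ gives

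$$\mathbb P(\delta_s\ne0)\le\mathbb E|f_s(H_0)-1|.$$

As $s\downarrow0$, the right side tends to $\mathbb P(H_0=\infty)$. Expanding the characteristic functions gives

$$\delta_s=-\tfrac12s^2(\operatorname{artanh}T-\operatorname{artanh}T')+o(s^2).$$

On $\{T\ne T'\}$, this is nonzero for all small $s$. Fatou's lemma yields $\mathbb P(T\ne T')\le\mathbb P(H_0=\infty)$. ∎

*Proof of Theorem 1(i).* We use the following case of the minimax theorem of Fan (1953). Suppose a real function $F(\phi,\pi)$ is convex in $\phi$ on a convex set, and continuous and affine in $\pi$ on a compact convex Hausdorff set. Then $\inf_\phi\max_\pi F=\max_\pi\inf_\phi F$.

Let $\phi$ range over the continuous $[-1,1]$-valued functions of finitely many coordinates of $X$. Let $\pi$ range over the priors on $\mathcal M_R$. Put $\eta_R(m)=\mathbb E_m\min(1,\|H_0\|/R)$, which is continuous and at least $\mathbb P_m(H_0=\infty)$. Take

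$$F(\phi,\pi)=\int\Big(\mathbb E_m\big(\phi(X)-T(m)\big)^2-2\eta_R(m)\Big)\,\pi(dm).$$

For each prior, the functions $\phi$ approximate $\mathbb E[T\mid X]$ in $L^2$. Lemma 4 thus gives $\inf_\phi F(\phi,\pi)\le0$. By the minimax theorem, there is $\phi_R$ with

$$\mathbb E_m\big(\phi_R(X)-T(m)\big)^2\le2\eta_R(m)+1/R\qquad\text{for all }m\in\mathcal M_R.$$

Let $R=R(n)\to\infty$ so slowly that, for large $n$, $\phi_R$ uses only $X_1,\dots,X_n$. Every model satisfying Assumptions 1 and 2 lies in $\mathcal M_R$ for large $R$, with $\xi_t=AS_t$. Moreover, $\eta_R\to0$ uniformly over tight families of noise. So $u^\top A(D_k-D_l)A^\top u$ is consistently estimated for every edge. Polarization and summation along the paths of Lemma 3 give consistent estimators of

$$\Delta_{kl}=A(D_k-D_l)A^\top\qquad(k\sim l).$$

We finish with the standard matrix-pencil method (Leurgans et al., 1993). Draw independent standard Gaussian vectors $\alpha,\beta$ indexed by the pairs $k\sim l$. With $w^p=(v_k^p-v_l^p)_{k\sim l}$,

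$$\Big(\sum\alpha_{kl}\Delta_{kl}\Big)\Big(\sum\beta_{kl}\Delta_{kl}\Big)^{-1}=A\operatorname{diag}\Big(\frac{\alpha^\top w^p}{\beta^\top w^p}\Big)_{p\le d}A^{-1}.$$

By Assumption 3, almost surely the inverse exists and the eigenvalues are distinct. Let $\hat V_n$ be the inverse of a real eigenvector matrix of the estimated left side, or $I$ if there is none. Eigenlines of simple eigenvalues depend continuously on the matrix. So $\hat V_n$ is consistent given $(\alpha,\beta)$, with the stated uniformity. Dominated convergence removes the conditioning. ∎

## B Proof of Theorem 2

### B.1 A Step in Nonnegative Stationary Noise

**Lemma 5.** *Let $(G_i)_{i\in\mathbb Z}$ be strictly stationary and nonnegative, with $\mathbb EG_0\le\mu$. Suppose*

$$Y_i=\beta+\theta\mathbf 1_{i\ge1}+G_i+\epsilon_i\qquad(-M<i\le2M),$$

*with arbitrary random errors $\epsilon_i$. Put $\bar\epsilon=\max_i|\epsilon_i|$ and $N=\sum_{a=1}^M1/a$. Then, for an absolute constant $C$, the solution of (3) satisfies*

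$$\mathbb E|\hat\theta-\theta|\le C\,\frac{\mu+N^2\,\mathbb E\bar\epsilon}{N^{3/2}}.$$

*Proof. Step 1: telescoping.* Put

$$m_a(j)=\min_{j<i\le j+a}G_i,\qquad\mu_a=\mathbb Em_a(0),\qquad\gamma_i=\mu_i-\mu_{i+1}.$$

Then $\gamma_i\ge0$ and $\sum_i\gamma_i\le\mu$. Both $m_a(0)$ and $m_a(b)$ are at least $m_{a+b}(0)$, so

$$\mathbb E|m_a(b)-m_a(0)|\le2(\mu_a-\mu_{a+b}). \tag{5}$$

Also,

$$\sum_{a\ge1}\frac{\mu_a-\mu_{2a}}a=\sum_i\gamma_i\sum_{i/2<a\le i}\frac1a\le\mu. \tag{6}$$

Let $\tau$ be the unitary shift on the square-integrable functions of $G$, and let $F_a=\psi(m_a(0)-m_a(-a))$. Since $|\psi(x)-\psi(y)|^2\le2|x-y|$, inequality (5) gives

$$\|F_a\|_2^2\le2(\mu_a-\mu_{2a}),\qquad\|(1-\tau^b)F_a\|_2^2\le8(\mu_a-\mu_{a+b}). \tag{7}$$

*Step 2: the estimating function has a bounded second moment.* We show that

$$\Psi=\sum_{a=1}^M\frac{(1-\tau^a)F_a}a\qquad\text{satisfies}\qquad\|\Psi\|_2\le19\sqrt\mu. \tag{8}$$

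For $b=1,2,4,\dots$, let $P_b$ be the spectral projection of $\tau$ onto the frequencies $\pi/(2b)<|\omega|\le\pi/b$. As $\Psi$ has no component at frequency zero, $\|\Psi\|_2^2=\sum_b\|P_b\Psi\|_2^2$.

On this band, $|1-e^{\mathrm ia\omega}|\le\min(2,\pi a/b)$ and $|1-e^{\mathrm ib\omega}|\ge\sqrt2$. Use the first bound in (7) for $a\le b$ and the second for $a>b$. This gives $\|P_b\Psi\|_2\le r_b+s_b$, where

$$r_b=\frac\pi b\sum_{a\le b}\sqrt{2(\mu_a-\mu_{2a})},\qquad s_b=4\sum_{a>b}\frac{\sqrt{\mu_a-\mu_{a+b}}}a.$$

By Cauchy–Schwarz, $r_b^2\le(2\pi^2/b)\sum_{a\le b}(\mu_a-\mu_{2a})$. The sum of $1/b$ over dyadic $b\ge a$ is at most $2/a$. So (6) gives $\sum_br_b^2\le4\pi^2\mu$.

Cauchy–Schwarz and $\sum_{a>b}a^{-3/2}\le2b^{-1/2}$ give

$$s_b^2\le\frac{32}{\sqrt b}\sum_{a>b}\frac{\mu_a-\mu_{a+b}}{\sqrt a}\le32\sqrt2\sum_{i>b}\gamma_i\sqrt{b/i}.$$

The last step holds because each $\gamma_i$ occurs for at most $b$ values of $a$, all exceeding $i/2$. Summing the geometric series over dyadic $b<i$ yields $\sum_bs_b^2\le155\mu$. Since $2\pi+\sqrt{155}<19$, (8) follows.

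*Step 3: the estimating function is steep.* Put $x_a=Y_a^+-Y_a^--\theta$ and

$$\tilde\Psi=\sum_{a=1}^M\frac{\psi(x_a)-\psi(Y_a^{++}-Y_a^+)}a,\qquad\bar x=\frac1N\sum_{a=1}^M\frac{|x_a|}a.$$

The errors change each difference of minima by at most $2\bar\epsilon$. Hence $|\tilde\Psi-\Psi|\le4N\sqrt{\bar\epsilon}$. With $\mu_*=\mu+N^2\mathbb E\bar\epsilon$, inequalities (5), (6) and (8) give

$$\mathbb E\tilde\Psi^2\le C\mu_*,\qquad\mathbb E\bar x\le2\mu_*/N. \tag{9}$$

Let $h=|\hat\theta-\theta|$ and suppose $h>0$. By (3), the monotonicity of $\psi$ and Jensen's inequality,

$$|\tilde\Psi|=\sum_a\frac{|\psi(x_a)-\psi(x_a+\theta-\hat\theta)|}a\ge\sum_a\frac h{2a\sqrt{|x_a|+h}}\ge\frac{Nh}{2\sqrt{\bar x+h}}.$$

Using $\sqrt{\bar x+h}\le\sqrt{\bar x}+\sqrt h$ and $2|\tilde\Psi|\sqrt h/N\le h/2+2\tilde\Psi^2/N^2$, we obtain

$$h\le\frac{4|\tilde\Psi|\sqrt{\bar x}}N+\frac{4\tilde\Psi^2}{N^2}.$$

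Take expectations, and apply Cauchy–Schwarz and (9). ∎

### B.2 Upper Bound

Constants now depend only on $d,K,\kappa$. Since MD is bounded, we may assume that $L$ is large.

Let $\Lambda_k=D_{k+1}-D_k$ and $\Delta_k=A\Lambda_kA^\top$. For fixed $k$ and $u$, let $G_i$ be the average of $(u^\top H_t)^2$ over cell $i$, for all $i\in\mathbb Z$. This sequence is stationary and nonnegative, with mean at most $C$. The $Y_i$ have the form in Lemma 5, with $\theta=u^\top\Delta_ku$ and

$$\epsilon_i=\frac1\ell\sum_{t\in\text{cell }i}\Big((u^\top AS_t)^2-\mathbb E(u^\top AS_t)^2+2(u^\top AS_t)(u^\top H_t)\Big).$$

Given $H$, the summands are independent and centered. Thus $\mathbb E\epsilon_i^2\le C/\ell$, and $\mathbb E\bar\epsilon\le C\sqrt{M/\ell}\le CL^{-1/4}$. Since $N$ is of order $\log L$, Lemma 5 and polarization give

$$\mathbb E\eta\le C(\log L)^{-3/2},\qquad\text{where }\eta=\sum_k\|\hat\Delta_k-\Delta_k\|.$$

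It remains to prove $\operatorname{MD}(\hat A^{-1},A)\le C\eta$. The true parameters are feasible in step 5, so $\sum_k\|\Delta_k-\hat A\hat\Lambda_k\hat A^\top\|\le2\eta$. Put $B=\hat A^{-1}A$ and $R=B^{-\top}$. Both have norm at most $\kappa^2$, and

$$B\Lambda_k-\hat\Lambda_kR=\hat A^{-1}(\Delta_k-\hat A\hat\Lambda_k\hat A^\top)A^{-\top}.$$

Hence $\sum_k|B_{ip}\lambda_k^p-(\hat\Lambda_k)_{ii}R_{ip}|\le C\eta$ for all $i,p$. Eliminating $(\hat\Lambda_k)_{ii}$ between two columns gives

$$\sum_k|R_{ip}B_{iq}\lambda_k^q-R_{iq}B_{ip}\lambda_k^p|\le C\eta.$$

Since $\sum_pB_{ip}R_{ip}=1$, some $p=p(i)$ has $|B_{ip}|,|R_{ip}|\ge1/(d\kappa^2)$. Condition (2) then yields $|B_{iq}|\le C\eta$ for all $q\ne p(i)$.

If $i\mapsto p(i)$ is a permutation, rescaling and permuting the rows of $B$ proves the claim. Otherwise some column of $B$ has norm at most $C\eta$. As $\|B^{-1}\|\le\kappa^2$, this forces $\eta\ge c$, and the claim holds because MD is bounded. ∎

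### B.3 Lower Bound

Fix admissible Gaussian sources. For $0<\theta\le1/2$, we compare the mixing matrices $I$ and $A_\theta$. We have

$$A_\theta D_kA_\theta^\top-D_k=\theta v_k^1E,\qquad E=e_1e_2^\top+e_2e_1^\top+\theta e_2e_2^\top,\qquad\|E\|\le\tfrac32.$$

Let $J=1+\lceil\log_2(KL)\rceil$. Each point of $\{0,\dots,2^{J-1}-1\}$ lies in $J$ dyadic subintervals of that set. Attach to these intervals $Q$ independent variables $\xi_Q$ with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Independently, draw $U$ uniformly modulo $KL$, and set

$$G_t=\frac1J\sum_{Q\ni(t+U)\bmod KL}\xi_Q\in[-1,1].$$

Given $(\xi,U)$, draw independent $H_t\sim\mathcal N(0,I+G_tE/2)$. For each fixed $\xi$, this noise is stationary, ergodic and serially uncorrelated, with $\mathbb E\|H_0\|^2\le2d$. We have thus defined two priors on $\mathcal P_L$. Let $P_0$ and $P_1$ be the resulting laws of the infinite data sequence under $I$ and $A_\theta$.

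Under $P_j$, given $(\xi,U)$, the observations are independent with

$$X_t\sim\mathcal N\Big(0,\ D_{z_t}+I+\tfrac12\big(G_t+2j\theta v_{z_t}^1\big)E\Big). \tag{10}$$

Condition on $U$. As a function of $(t+U)\bmod KL$, the variance $v_{z_t}^1$ is constant on each of at most $K+1$ intervals. Each is a disjoint union of at most $2J$ dyadic intervals. Adding $2\theta v_{z_t}^1$ to $G_t$ for all $t$ therefore amounts to replacing $\xi_Q$ by $\xi_Q+h_Q$. At most $2(K+1)J$ of the $h_Q$ are nonzero, and $|h_Q|\le2\theta J\sqrt\kappa$. By (10), $P_0$ and $P_1$ arise, given $U$, by applying the same Markov kernel to $\xi$ and to $\xi+h$.

For one coordinate,

$$\int\Big(\sqrt{\varphi(x-h_Q)}-\sqrt{\varphi(x)}\Big)^2dx\le h_Q^2\int\big((\sqrt\varphi)'\big)^2=\frac{\pi^2}4h_Q^2.$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Averaging over $U$ gives

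$$\operatorname{TV}(P_0,P_1)\le\pi\sqrt{2(K+1)\kappa}\ \theta J^{3/2}.$$

Choose $\theta=cJ^{-3/2}$ so that this is at most $1/2$. By Lemma 1, every estimator satisfies

$$\mathbb E_0\operatorname{MD}(\hat V,I)+\mathbb E_1\operatorname{MD}(\hat V,A_\theta)\ge\big(1-\operatorname{TV}(P_0,P_1)\big)\frac\theta{6\sqrt d}\ge\frac{\theta}{12\sqrt d}.$$

Each term on the left is an average of risks over $\mathcal P_L$. Since $J\le C\log L$, the lower bound follows for every $n\le\infty$. ∎
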